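# Gibbs Distributions of Coverage-Like Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition function $\sum_{S\subseteq[n]}e^{\beta f(S)}$, $0<\beta\le 1$, of a strongly 2-coverage function $f$ with singleton values at most 1, given by a value oracle. We prove that the weights become completely log-concave after a slight smoothing of $f$ when $\beta\le 1/4$. This yields randomized approximate counting and sampling in time $e^{O(\beta^4n)}\mathrm{poly}(n)$. We also prove that $e^{\Omega(\beta^4n)}$ queries are necessary when $\beta^4n$ is large. For general monotone submodular functions the optimal exponent is $\Theta(\beta^2n)$. Finally, for a sum of three partition matroid rank functions, approximating the partition function is NP-hard at every fixed rational $\beta\in(0,1]$.

## 1 Introduction

A polynomial with non-negative coefficients is *completely log-concave* if it, and each of its iterated derivatives in non-negative directions, is zero or log-concave on the positive orthant [AOV18]. The homogeneous ones are the Lorentzian polynomials of [BH20]. Their supports are well understood, but much less is known about their coefficients.

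Abdolazimi and Oveis Gharan found a convex cone of possible coefficients. A function $f:2^{[n]}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ is *strongly 2-coverage* if for every $\tau$ with $|\tau|\le n-2$ there is a coverage function $g$ on $[n]\setminus\tau$ such that
$$f(\tau\cup T)=f(\tau)+g(T)\quad\text{whenever }|T|\le2.\tag{1}$$

**Theorem 1.1 ([AO23]).** *Strongly 2-coverage functions are monotone and submodular. They form a convex cone that contains all matroid rank functions. For each of them, $\sum_Sf(S)y^{n+1-|S|}x^S$ is completely log-concave.*

This gives samplers for the weights $f(S)$. In probabilistic models, however, a submodular function usually appears in the exponent [DK14]. The *partition function* and the *Gibbs distribution* at inverse temperature $\beta$ are
$$Z_f(\beta)=\sum_{S\subseteq[n]}e^{\beta f(S)},\qquad \mu_{f,\beta}(S)=e^{\beta f(S)}/Z_f(\beta).$$
To fix the scale, call $f$ *normalized* if $f(\emptyset)=0$ and $f(\{i\})\le1$ for all $i$.

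If $f$ is a matroid rank function, this is a random cluster model with $q\le1$. It has a fully polynomial randomized approximation scheme (FPRAS) at every fixed $\beta$ [ALOV19]. Common bases of two matroids were recently shown to have an FPRAS [CL26, Ope26]. Theorem 1.16 of [CL26], applied to $e^{\beta r_1(S)}$ and $e^{\beta r_2([n]\setminus S)}$, also handles a sum $r_1+r_2$ of two rank functions at every fixed $\beta$.

For general submodular functions, the mixing results of [RK15, GHK15] require bounds on the total interaction between elements, which can grow with $n$. Concentration of measure handles all normalized monotone submodular functions when $\beta=O(n^{-1/2})$.

It is natural to ask how much of Theorem 1.1 survives exponentiation. Strongly 2-coverage functions have negative semidefinite discrete Hessians, a property first used for sums of rank functions in [DRY11]. By analogy with continuous log-concave sampling, one might expect an FPRAS at least when $\beta$ is a small constant.

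**Our Contribution.** We determine the tractable range of $\beta$ for this class up to a constant factor. It is much larger than for general submodular functions, but it shrinks with $n$.

**Theorem 1.2.** *Let $0<\beta=\beta(n)\le1$. In the value oracle model, $Z_f(\beta)$ has an FPRAS for normalized strongly 2-coverage functions if and only if $\beta=O((\log n/n)^{1/4})$.*

The algorithm rests on an exponential version of Theorem 1.1, and the lower bound is unconditional. We also show that the algorithms for one and two matroids have no analogue for three, even at arbitrarily high constant temperature, unless NP = RP.

**Theorem 1.3.** *For every fixed rational $\beta\in(0,1]$, it is NP-hard to approximate $Z_f(\beta)$ within a factor of 2 when $f$ is a sum of three explicitly given partition matroid rank functions.*

| Class | Time, up to polynomial factors | Lower bound |
|---|---|---|
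| normalized monotone submodular | $e^{O(\beta^2n)}$ | $e^{\Omega(\beta^2n)}$ queries |
| normalized strongly 2-coverage | $e^{O(\beta^4n)}$ | $e^{\Omega(\beta^4n)}$ queries |
| sums of three rank functions | $e^{O(\beta^4n)}$ | NP-hard for $\beta\ge e^{-c\sqrt{\log n}}$ |

*Table 1: Our bounds for $0<\beta\le1$. The query bounds assume that the exponent exceeds a constant.*

The last row is not tight. For sums of rank functions, we leave open the range between about $n^{-1/4}$ and $e^{-c\sqrt{\log n}}$.

## 2 Preliminaries

We assume $n\ge2$ and write $S+i=S\cup\{i\}$, $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. The all-ones matrix is $J$, and implied constants are absolute. In algorithms, $\beta$ is rational and real numbers are computed to polynomially many bits.

### 2.1 Log-Concave Polynomials

A polynomial is *indecomposable* if it is not a sum of two nonzero polynomials in disjoint sets of variables.

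**Theorem 2.1 ([ALOV18]).** *A homogeneous polynomial with non-negative coefficients is completely log-concave if its nonzero partial derivatives of degree at least 2, including itself, are indecomposable, and the Hessian of each quadratic one has at most one positive eigenvalue.*

**Proposition 2.2 ([BH20, Proposition 3.1]).** *Let $p(y,x)$ be homogeneous and completely log-concave, of degree at most $d$ in $y$. Replacing each $y^k$ by $e_k(y_1,\dots,y_d)/\binom dk$, where $e_k$ is the elementary symmetric polynomial, preserves complete log-concavity.*

### 2.2 Random Walks

The *down-up walk* for a distribution on $d$-sets deletes a uniformly random element. It then adds an element with probability proportional to the weight of the resulting set.

**Theorem 2.3 ([ALOVV21]).** *If the generating polynomial is log-concave, the down-up walk from any state is within total variation distance $\epsilon$ of its stationary distribution after $O(d\log(d/\epsilon))$ steps.*

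### 2.3 Submodular Functions

A *coverage function* has the form $g(T)=w(\bigcup_{i\in T}U_i)$, where $w$ is a measure on a finite set of atoms. For any set function $f$, let $M_f(S)$ be the matrix indexed by $[n]\setminus S$ with zero diagonal and
$$M_f(S)_{ij}=f(S+i)+f(S+j)-f(S)-f(S+i+j)\qquad(i\ne j).$$

**Fact 2.4.** *If $f$ is normalized and strongly 2-coverage, then its marginals $f(S+i)-f(S)$ lie in $[0,1]$. Moreover, $M_f(S)$ has non-negative entries and $M_f(S)\succeq-I$.*

*Proof.* The first claim follows from monotonicity and submodularity. By (1), $M_f(S)_{ij}=w(U_i\cap U_j)$. Putting $w(U_i)\le1$ on the diagonal gives a Gram matrix. ∎

## 3 Main Contributions

**Definition 3.1 (Smoothing).** For $0\le\delta\le1/2$, let $T_\delta f(S)=\mathbb E f(S\triangle F)$, where $F$ contains each element independently with probability $\delta$.

Our structural result is the following theorem, proved in Section 5.

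**Theorem 3.2.** *Let $f$ be normalized and strongly 2-coverage. Let $0<\delta\le1/2$ and $0\le\beta\le\min(1/4,\sqrt\delta)$. Then $\sum_Se^{\beta T_\delta f(S)}y^{2n-|S|}x^S$ is completely log-concave.*

With $\delta=\beta^2$, smoothing changes each weight by a factor of at most $e^{\beta^3n}$. On average the change is smaller, as we show in Section 4.

**Proposition 3.3.** *Let $f$ be as above, $0<\beta\le1/4$ and $h=T_{\beta^2}f$. Put $\Lambda(t)=\log\sum_Se^{\beta(tf(S)+(1-t)h(S))}$. Then $|\Lambda'(t)|\le2\beta^4n$ for $0\le t\le2$.*

Together these give our algorithm.

**Theorem 3.4.** *Given $\beta>0$, $0<\epsilon\le1/2$ and a value oracle for a normalized strongly 2-coverage function $f$, randomized algorithms can do the following. The estimates succeed with probability at least $3/4$.*

1. *Estimate $Z_f(\beta)$ within a factor $1\pm\epsilon$, and sample from $\mu_{f,\beta}$ within total variation distance $\epsilon$, in time $e^{O(\beta^4n)}\mathrm{poly}(n/\epsilon)$.*
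2. *Estimate $\log Z_f(\beta)$ within $O(\beta^4n)+\epsilon$ in time $\mathrm{poly}(n/\epsilon)$.*

In both parts the order $\beta^4n$ is optimal. The next two theorems are proved in Section 6.

**Theorem 3.5.** *There is $c>0$ such that the following holds whenever $0<\beta\le1$ and $\beta^4n\ge1/c$. Suppose a randomized algorithm, for every normalized strongly 2-coverage $f$, estimates $\log Z_f(\beta)$ within $c\beta^4n$ with probability $3/4$. Then it makes at least $e^{c\beta^4n}$ value queries in the worst case. The same holds for sampling within total variation distance $1/2$.*

**Theorem 3.6.** *There is $c>0$ with the following property. Let $\beta=\beta(n)$ be rational and computable in time $\mathrm{poly}(n)$, with $e^{-c\sqrt{\log n}}\le\beta\le1$ for all large $n$. Given three partition matroids on $[n]$ with rank functions $r_1,r_2,r_3$, it is NP-hard to estimate $\log Z_{r_1+r_2+r_3}(\beta)$ within $n^c$.*

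Theorems 3.4 and 3.5 imply Theorem 1.2, and Theorem 3.6 implies Theorem 1.3. The first row of Table 1 is proved in Appendix A.

## 4 Basic Properties of Smoothed Functions

**Lemma 4.1.** *Let $f$ be normalized and strongly 2-coverage, $0<\delta\le1/2$ and $h=T_\delta f$. The marginals of $h$ lie in $[0,1]$. For every $S$, the matrix $M=M_h(S)$ has non-negative entries and satisfies*
$$M\succeq-I,\qquad \max_i\sum_jM_{ij}^2\le\frac1{4\delta}.$$

*Proof.* Let $X=S\triangle F$. For $i\notin S$ put $\varphi_i=f(X\cup\{i\})-f(X\setminus\{i\})\in[0,1]$. Adding $i$ to $S$ raises $\Pr[i\in X]$ from $\delta$ to $1-\delta$, so $h(S+i)-h(S)=(1-2\delta)\mathbb E\varphi_i$. In the same way, for $i\neq j$,
$$M_{ij}=(1-2\delta)^2m_{ij},\qquad m_{ij}:=\mathbb E\,M_f(X\setminus\{i,j\})_{ij}\ge0.$$

Extend $M_f(X)$ by zeros to an $n\times n$ matrix, which is still $\succeq-I$. The event $i,j\notin X$ is independent of $X\setminus\{i,j\}$, so $\mathbb EM_f(X)_{ij}=(1-\delta)^2m_{ij}$. Thus $M$ is a principal submatrix of $\mathbb EM_f(X)$ times a number in $[0,1]$. Hence $M\succeq-I$.

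The variables $\chi_j=(\mathbf 1[j\in X]-\delta)/\sqrt{\delta(1-\delta)}$, for $j\notin S+i$, are centered and orthonormal. They satisfy $\mathbb E\varphi_i\chi_j=-\sqrt{\delta(1-\delta)}\,m_{ij}$. Bessel's inequality gives
$$\delta(1-\delta)\sum_{j\notin S+i}m_{ij}^2\le\operatorname{Var}\varphi_i\le1/4.$$
Since $(1-2\delta)^4\le1-\delta$, the last bound follows. ∎

*Proof of Proposition 3.3.* Let $\pi$ be proportional to $e^{\beta(tf+(1-t)h)}$, so that $\Lambda'(t)=\beta\,\mathbb E_\pi[f-h]$. The marginals of $tf+(1-t)h$ lie in $[-1,2]$. Therefore
$$|\pi(S)-\pi(S+i)|\le\tanh(\beta)\,(\pi(S)+\pi(S+i)).$$
If $\phi$ has marginals in $[0,1]$, pairing $S$ with $S+i$ gives
$$\big|\mathbb E_\pi[\phi(S\triangle\{i\})-\phi(S)]\big|\le\sum_{S\not\ni i}|\pi(S)-\pi(S+i)|\le\beta.\tag{2}$$
Next, $T_s$ multiplies a parity function of degree $k$ by $(1-2s)^k$. It follows that
$$\frac d{ds}T_sf(S)=\frac1{1-2s}\sum_i\big(T_sf(S\triangle\{i\})-T_sf(S)\big).$$
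Apply (2) to $\phi=T_sf$ and integrate over $0\le s\le\beta^2$. We get $|\mathbb E_\pi[f-h]|\le2\beta^3n$. ∎

## 5 Complete Log-Concavity of Smoothed Gibbs Weights

The obstacle to exponentiating is the quadratic term of $e^{-\beta M_{ij}}$. For pairwise interactions, [GSZ26] avoid this term by using factors $1-t$ in place of $e^{-t}$. Here we control it with Lemma 4.1.

*Proof of Theorem 3.2.* Let $g=e^{\beta T_\delta f}$ and let $q$ be the polynomial. We use Theorem 2.1. A nonzero derivative $\partial^S\partial_y^jq$ of degree $d\ge2$ contains $y^d$, and it contains $y^{d-1}x_i$ for every $i\notin S$. So it is indecomposable.

Fix $S$ and put $k=2n-|S|$. The Hessian of $\partial^S\partial_y^{k-2}q/(k-2)!$ is
$$\begin{bmatrix}k(k-1)g(S)&\big((k-1)g(S+j)\big)_j\\ \big((k-1)g(S+i)\big)_i&\big(\mathbf 1[i\ne j]\,g(S+i+j)\big)_{ij}\end{bmatrix}.$$
It suffices to show that the Schur complement of the top left entry is negative semidefinite. Scale row and column $i$ of this complement by $\sqrt{g(S)}/g(S+i)$. The result is $A-(1-1/k)J$, where $A$ has zero diagonal, $A_{ij}=e^{-\beta M_{ij}}$ for $i\ne j$, and $M=M_{T_\delta f}(S)$.

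Write $A=J-I-\beta M+E$. Since $M_{ij}\ge0$, we have $0\le E_{ij}\le\beta^2M_{ij}^2/2$. By Lemma 4.1, the row sums of $E$ are at most $\beta^2/(8\delta)\le1/8$, so $E\preceq I/8$. Also $-\beta M\preceq I/4$ and $\|J\|=n-|S|\le k/2$. Therefore
$$A-(1-1/k)J=-I+J/k-\beta M+E\preceq\left(-1+\tfrac12+\tfrac14+\tfrac18\right)I\preceq0.\qquad∎$$

*Proof of Theorem 3.4.* If $\beta>1/4$, enumeration proves the first part. The estimate $n\log2$ proves the second, since its error is at most $\beta n\le64\beta^4n$. So let $\beta\le1/4$ and $h=T_{\beta^2}f$. Suppose for now that $h$ can be evaluated exactly.

For $0\le\beta'\le\beta$, apply Proposition 2.2 with $d=2n$ to the polynomial of Theorem 3.2 with weights $e^{\beta'h}$. This gives a log-concave distribution on $2n$-subsets of $[n]\sqcup[2n]$ whose projection to $[n]$ is $\mu_{h,\beta'}$. By Theorem 2.3 we can sample it in polynomial time. We can then estimate $Z_h(\beta)$ within $1\pm\epsilon$ from
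$$Z_h(\beta)=2^n\prod_{j=0}^{n-1}\mathbb E_{\mu_{h,j\beta/n}}\,e^{\beta h/n},$$
because each integrand lies in $[1,2]$. Proposition 3.3 gives $|\log Z_f(\beta)-\log Z_h(\beta)|\le2\beta^4n$, which proves the second part.

For the first part, let $w=e^{\beta(f-h)}$ and take expectations under $\mu_{h,\beta}$. Then $Z_f(\beta)=Z_h(\beta)\,\mathbb Ew$, and
$$\mathbb Ew=e^{\Lambda(1)-\Lambda(0)}\ge e^{-2\beta^4n},\qquad \frac{\mathbb Ew^2}{\mathbb Ew}=e^{\Lambda(2)-\Lambda(1)}\le e^{2\beta^4n}.$$
By Chebyshev's inequality, $O(e^{4\beta^4n}/\epsilon^2)$ samples estimate $\mathbb Ew$ within $1\pm\epsilon$.

To sample, put $\lambda=e^{2\beta^4n}/\epsilon$, draw $S$ from $\mu_{h,\beta}$, and accept with probability $\min(1,w(S)/\lambda)$. Markov's inequality gives $\mu_{f,\beta}(w>\lambda)\le\epsilon$. So the law of an accepted set is within $\epsilon$ of $\mu_{f,\beta}$, and each trial accepts with probability at least $\epsilon e^{-4\beta^4n}/2$.

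Finally, $h(S)$ is the mean of a random variable in $[0,n]$. It can be estimated within $\eta$, with failure probability $\eta$, using $\mathrm{poly}(n/\eta)$ queries. This changes each random step by $O(\eta)$ in total variation and each weight by a factor $e^{O(\eta)}$. Take $\eta$ to be $\epsilon$ divided by the number of steps and evaluations, and rescale $\epsilon$. ∎

## 6 Negative Results

### 6.1 Functions of Block Counts

Let $0<\beta\le1$, let $V$ be a finite set, and let
$$\Phi(z)=\sum_{v\in V}a_vz_v-U(z)\qquad(z\in\mathbb Z^V),$$
where $0\le a_v\le3/2$. Take disjoint blocks $A_v$ of $K$ elements each. Put $p_v=1/(1+e^{-\beta a_v})\in[1/2,5/6]$, and choose integers $o_v$ with $|o_v-Kp_v|\le1$. With $z_v(S)=|S\cap A_v|-o_v$, the set function *induced* by $\Phi$ is
$$f(S)=\Phi(z(S))-\Phi(-o).$$
We may pad the ground set with elements that $f$ ignores. Each such element doubles $Z_f(\beta)$.

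**Lemma 6.1.** *Let $\Gamma=\prod_v\max_k\binom Kke^{\beta a_vk}$. Then*
$$Z_f(\beta)=\Gamma e^{\beta U(-o)}\sum_{z\in\mathbb Z^V}e^{-\beta U(z)}\prod_vb_v(z_v),$$
*where $0\le b_v\le1$. If $K$ is large and $|t|\le K/20$, then $b_v(t)\ge e^{-O((|t|+1)^2/K)}$.*

*Proof.* Group the sets by $z(S)$. Then $b_v(t)$ is the value of $\binom Kke^{\beta a_vk}$ at $k=o_v+t$, divided by its maximum. The maximum is attained within 1 of $Kp_v$. Consecutive values have ratio $\frac{K-k}{k+1}\cdot\frac{p_v}{1-p_v}$, whose logarithm is $O((|k-Kp_v|+1)/K)$ when $|k-Kp_v|\le K/10$. Summing these logarithms gives the bound. ∎

Write $\Delta_v\Phi(z)=\Phi(z+e_v)-\Phi(z)$.

**Lemma 6.2.** *Suppose $\Delta_v\Phi\ge0$ everywhere for all $v$. Let $z=z(\tau)$ and $M_{vw}=-\Delta_v\Delta_w\Phi(z)$. If all $M_{vw}\ge0$ and $M_{vv}\ge\sum_{w\ne v}M_{vw}$ for all $v$, then $f$ satisfies (1) at $\tau$.*

*Proof.* Use three kinds of atoms.

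- For each pair $\{v,w\}$, an atom of weight $M_{vw}$ is covered by every element of $A_v\cup A_w$.
- For each $v$, an atom of weight $M_{vv}-\sum_{w\ne v}M_{vw}$ is covered by every element of $A_v$.
- Each element of $A_v$ covers a private atom of weight $\Delta_v\Phi(z)-M_{vv}=\Delta_v\Phi(z+e_v)\ge0$.

An element of $A_v$ covers weight $\Delta_v\Phi(z)$. Distinct elements of $A_v$ and $A_w$ share weight $M_{vw}$, also when $v=w$. ∎

### 6.2 The Query Lower Bound

Let $B_s$ be binomial with parameters $s$ and $1/2$. Our main gadget is
$$G(x,y)=\tfrac12\min(x,0)+\mathbb E\min(y+B_{x^+},0).$$
Informally, the first block has its own capacity. Once that is used up, each further element enters a pool shared with the second block with probability $1/2$. Equivalently,
$$G(x,y)=\frac x4+\frac y2-\frac{x^-}4-\frac{\rho(x,y)}2,\qquad\rho(x,y):=\mathbb E|y+B_{x^+}|.\tag{3}$$
Let $\rho_0(x)=\mathbb E|B_{x^+}-x^+/2|$. De Moivre's formula $\rho_0(2k)=k\binom{2k}k4^{-k}$ and Stirling's formula give $\rho_0(x)=\sqrt{x^+/(2\pi)}+O(1)$. Since $x^+/2$ is both the mean and a median of $B_{x^+}$,
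$$\max\big(\rho_0(x),|y+x^+/2|\big)\le\rho(x,y)\le\rho_0(x)+|y+x^+/2|.\tag{4}$$
Thus, for $x>0$, optimizing the nonlinear part of $G$ over $y$ leaves the *convex* function $-\sqrt{x/(8\pi)}$, up to $O(1)$. Nevertheless, $G$ belongs to our class.

**Lemma 6.3.** *The function $G$ induces a strongly 2-coverage function for any offsets. Also, $0\le\Delta_xG\le1/2$ and $0\le\Delta_yG\le1$.*

*Proof.* We have $\Delta_yG=\Pr[y+B_{x^+}<0]$. The difference $\Delta_xG$ is $1/2$ for $x<0$, and $\frac12\Pr[y+B_x<0]$ for $x\ge0$. This gives the bounds.

Let $z(\tau)=(x,y)$. If $x<0$, then $\Delta_x\Delta_yG=0$ and $\Delta_x^2G,\Delta_y^2G\le0$, so Lemma 6.2 applies. If $x\ge0$, the gain from adding $T$ to $\tau$ is
$$\mathbb E\min\big(|T\cap X|,(y+B_x)^-\big).$$
Here $X$ consists of the second block and an independent uniformly random subset of the first. This is an average of matroid rank functions of $T$, so (1) follows from Theorem 1.1. ∎

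Call $W:[0,1]^m\to\mathbb R$ *admissible* if it is 1-Lipschitz in each coordinate and there are $\ell_{ij}\ge0$, with $\sum_j\ell_{ij}\le1$ for each $i$, such that
$$0\le W(u+se_i)+W(u+te_j)-W(u)-W(u+se_i+te_j)\le\ell_{ij}st.$$
This is required for all $i,j$, including $i=j$, and all $s,t\ge0$ for which the four points lie in the cube.

We embed $W$ in our class by adding a concave term, which $G$ then cancels. Let $C$ be a large constant, $R=\lceil C^2/\beta^2\rceil$ and $K=R^2$, so that $C\le\beta\sqrt R\le2C$. Let $\bar t$ be the point of $[R,2R]$ nearest to $t$, and put $u(x)_i=\bar x_i/R-1$. Define
$$\theta(t)=\sqrt{\frac{\bar t}{8\pi}}-\frac{|t-\bar t|}{\sqrt R},\qquad H(x)=\sum_{i=1}^m\Big(\frac{x_i}4+\theta(x_i)\Big)+\frac{\sqrt R}{100}W(u(x)).$$
Let $f_W$ be induced by $\Phi=H(x)+\sum_iG(x_i,y_i)$ on $2m$ blocks. By (3), we may take all $a_v=1/2$ and
$$U(x,y)=\sum_i\Big(\frac{x_i^-}4+\frac{\rho(x_i,y_i)}2-\theta(x_i)\Big)-\frac{\sqrt R}{100}W(u(x)).$$

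**Proposition 6.4.** *If $W$ is admissible, then $f_W$ is normalized and strongly 2-coverage. There is $\Gamma_0$, independent of $W$, such that*
$$\log Z_{f_W}(\beta)=\Gamma_0+\frac{\beta\sqrt R}{100}\big(\max W-W(0)\big)\pm O(m\log C).$$

*Proof.* We apply Lemma 6.2 to $H$. The quantity $\Delta_iH-1/4$ equals $R^{-1/2}$ for $x_i<R$ and $-R^{-1/2}$ for $x_i\ge2R$. In between, its absolute value is at most $0.11R^{-1/2}$. Hence $0\le\Delta_iH\le1/2$.

Let $M_{ij}=-\Delta_i\Delta_jH(x)$. The off-diagonal entries of row $i$ are non-negative and sum to at most $R^{-3/2}/100$. They vanish unless $R\le x_i<2R$. For the diagonal there are three cases.

- If $x_i\le R-2$ or $x_i\ge2R$, then $M_{ii}=0$.
- If $x_i\in\{R-1,2R-1\}$, then $M_{ii}\ge0.89R^{-1/2}$.
- Otherwise $W$ contributes non-negatively, so $M_{ii}\ge\frac{(2R)^{-3/2}}{4\sqrt{8\pi}}>R^{-3/2}/100$.

So $H$ induces a strongly 2-coverage function. By Lemma 6.3 and closure under sums, so does $\Phi$, and all its marginals are at most 1.

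We now estimate the sum in Lemma 6.1. Let $\Xi=\exp(\beta\sqrt R\max W/100)$. For an upper bound, replace each $b_v$ by 1 and $W$ by its maximum. The sum then factors over $i$. For an integer $x$, put $t=|x-\bar x|/R$. By (4),
$$\sum_ye^{-\beta\rho(x,y)/2}\le O(\rho_0(x)+1/\beta)\,e^{-\beta\rho_0(x)/2}\le O\big(\sqrt R(1+t)\big)e^{-\beta\rho_0(x)/2}.$$
Since $\sqrt{\bar x}-\sqrt{x^+}\le t\sqrt R$, we have $\theta(x)-\rho_0(x)/2\le O(1)-0.8\,t\sqrt R$. Each factor is therefore at most $O(\sqrt R)\sum_x(1+t)e^{-t/2}=O(R^{3/2})$. The whole sum is at most $\Xi\cdot O(R^{3/2})^m$.

For a lower bound, let $u^*$ maximize $W$. Keep only the points such that, for all $i$,
$$R\le x_i\le2R,\qquad|x_i-R(1+u_i^*)|\le R/C,\qquad|y_i+x_i/2|\le1/\beta.$$
There are $\Omega(R^{3/2}/C^2)^m$ of them. Their coordinates have absolute value at most $2R=2\sqrt K$, so each $b_v$ is $\Omega(1)$. They satisfy $W(u(x))\ge\max W-m/C$. By (4), they also satisfy $\beta(\rho(x_i,y_i)/2-\theta(x_i))=O(1)$. Hence each contributes at least $\Xi e^{-O(m)}$.

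The two bounds agree up to $C^{O(m)}$. Finally, $U(-o)$ depends on $W$ only through the term $-\sqrt R\,W(0)/100$. ∎

We hide the maximum of $W$ with a variant of the instance of Feige, Mirrokni and Vondrák [FMV11].

*Proof of Theorem 3.5.* Let $m=\lfloor n/(2R^2)\rfloor$ and pad to $n$ elements. For $\sigma\in\{\pm1\}^m$, with $\tilde u=u-\frac12\mathbf 1$, define
$$W_0(u)=-\frac{\langle\mathbf 1,\tilde u\rangle^2}{4m},\qquad W_\sigma(u)=W_0(u)+\frac{\big((\langle\sigma,\tilde u\rangle-m/4)^+\big)^2}{4m}.$$
Both are admissible with $\ell_{ij}=1/m$. Indeed, their partial derivatives have absolute value at most $3/8$. In the second difference, $W_0$ contributes $st/(2m)$, and the added term contributes at most $st/(2m)$ in absolute value. Let $f_0,f_\sigma$ be the resulting set functions and $Z_0,Z_\sigma$ their partition functions.

Choose $\sigma$ uniformly, and call it *good* if $|\sum_i\sigma_i|\le m/4$. By Hoeffding's inequality, this fails with probability at most $2e^{-m/32}$. For good $\sigma$ we have $W_\sigma(0)=W_0(0)$ and $W_\sigma((\mathbf 1+\sigma)/2)\ge m/100$, whereas $\max W_0=0$. Proposition 6.4 gives
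$$\log Z_\sigma-\log Z_0\ge Cm/10^4-O(m\log C)\ge3m$$
once we fix $C$ large enough. With this choice, $m=\Theta(\beta^4n)$.

For good $\sigma$, a query $S$ distinguishes $f_\sigma$ from $f_0$ only if $\langle\sigma,\tilde u\rangle>m/4$ at the point $u$ determined by $S$. For fixed $S$, this has probability at most $e^{-m/8}$. Fix the coins of an algorithm that makes at most $e^{m/16}$ queries, and run it on $f_0$. By a union bound, except with probability $e^{-\Omega(m)}$, the vector $\sigma$ is good and the run on $f_\sigma$ is identical. For large $m$, the algorithm therefore cannot estimate $\log Z$ within $m$ with probability $3/4$ on all inputs.

For sampling, regard the output as one more query. Except with probability $e^{-\Omega(m)}$, it lies in $\{S:f_\sigma(S)=f_0(S)\}$. For good $\sigma$, this family has $\mu_{f_\sigma,\beta}$-measure at most $Z_0/Z_\sigma\le e^{-3m}$. ∎

### 6.3 Three Matroids

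The construction below turns the integrality of block counts into a weak periodic potential, and then amplifies it. It is inspired by the fact that integer height models can remain rigid at every temperature [GM82].

Put $\gamma=\beta/2$. A *system* consists of integer variables $z_v$ and equations $\sum_{v\in V_e}z_v=t_e$ with integers $t_e\ge0$. Each equation has a color in $\{1,2,3\}$, and equations that share a variable have different colors. The *residual* of $e$ is $\sum_{v\in V_e}z_v-t_e$. Let $U_0(z)$ be the sum of the absolute residuals, and let $Y=\sum_ze^{-\gamma U_0(z)}$.

Consider $\Phi(z)=\sum_e\min(\sum_{v\in V_e}z_v,t_e)$. It has the form of Section 6.1, with $a_v$ equal to half the number of equations containing $v$, and $U=(U_0-\sum_et_e)/2$. It induces
$$f(S)=\sum_e\min\Big(\sum_{v\in V_e}|S\cap A_v|,\ t_e+\sum_{v\in V_e}o_v\Big).\tag{5}$$
The terms of each color add up to a partition matroid rank function, with unused elements as loops.

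Let $\omega=\sum_{t\in\mathbb Z}e^{-\gamma|t|}$, and let $\xi$ have law $\Pr[\xi=t]=e^{-\gamma|t|}/\omega$. Summing geometric series gives
$$\mathbb E|\xi|\le\frac1\gamma,\qquad\mathbb Ee^{\gamma|\xi|/2}\le2,\qquad\phi(\alpha):=\mathbb Ee^{\mathrm i\alpha\xi}=\Big(1+\frac{\sin^2(\alpha/2)}{\sinh^2(\gamma/2)}\Big)^{-1}.\tag{6}$$

Let $P=2^k$ with $\gamma P\ge3$. Let $L$ be even, with $2(\gamma P)^2\le L\le4(\gamma P)^2$. A *doubling gadget* attached to a variable $s$ consists of the following equations, in which all other variables are new.

- For $0\le j<k$, it has $g_j+y_j=0$, $g_j+y_j'=0$ and $y_j+y_j'+g_{j+1}=0$, with colors $1,2,3$.
- Along a path $g_k=q_0,q_1,\dots,q_L=s$, it has $q_{l-1}+q_l=0$, with colors $1,3,\dots,1,3$.

The coloring is valid, and the gadget uses only color 3 at $s$.

**Lemma 6.5.** *Summing the weight of a doubling gadget over its new variables gives $\omega^{3k+L}\psi(s)/P$, where $\psi$ has period $P$ and the following properties.*

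1. *We have $0<\psi(s)\le\psi(0)$ and $|\log\psi(s+1)-\log\psi(s)|\le1/P$.*
2. *If $\operatorname{dist}(s,P\mathbb Z)\ge P/6$, then $\psi(s)\le e^{-\kappa/2}\psi(0)$. Here $\kappa=\exp(-C_1\log^2(2/\beta))$ for a large absolute constant $C_1$.*

*Proof.* An assignment to the gadget, including $s$, is determined bijectively by $g_0$ and the $3k+L$ residuals. Each $g_{j+1}$ equals $2g_j$ plus a signed sum of three residuals. Hence $s=Pg_0+\eta$, where $\eta$ is an integer combination of residuals. Taking the residuals to be independent copies of $\xi$, the sum has the stated form with $\psi(s)=P\Pr[\eta\equiv s\bmod P]$. By Fourier inversion,
$$\psi(s)=\sum_{-P/2<r\le P/2}c_r\cos\frac{2\pi rs}P,\qquad c_r=\phi\Big(\frac{2\pi r}P\Big)^L\prod_{j=0}^{k-1}\phi\Big(\frac{2\pi r2^j}P\Big)^3>0.$$
In particular, $\psi$ is largest at 0, and $c_0=1$.

For $|\alpha|\le\pi$ we have $|\sin(\alpha/2)|\ge|\alpha|/\pi$. Also $\sinh(\gamma/2)\le0.51\gamma$. So (6) and Bernoulli's inequality give
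$$c_r\le\big(1+15r^2/(\gamma P)^2\big)^{-L}\le(1+15r^2)^{-2}.$$
Summing over $r\ne0$ yields $|\psi-1|\le0.01$ and $|\psi(s+1)-\psi(s)|\le0.1/P$. This proves the first property.

In the other direction, $\phi(\alpha)\ge(1+\alpha^2/\gamma^2)^{-1}$. Therefore
$$c_1\ge e^{-16\pi^2}\prod_{j\ge1}\big(1+4\pi^24^{-j}/\gamma^2\big)^{-3}\ge\kappa.$$
For the last step, the first $O(\log(2/\beta))$ factors are each at least $(\beta/2)^{O(1)}$, and the remaining ones have product $\Omega(1)$. If $\operatorname{dist}(s,P\mathbb Z)\ge P/6$, then
$$\psi(0)-\psi(s)\ge2c_1(1-\cos(\pi/3))\ge\kappa.$$
Since $\psi(0)\le2$, the second property follows. ∎

The strength $\kappa$ does not depend on the period $P$. We can therefore choose $P$ so large that the noise in a long chain of equations is negligible.

*Proof of Theorem 3.6.* We reduce from positive 1-in-3 SAT, which is NP-hard [Sch78]. Each clause lists three variables, exactly one of which must be true. After padding, there are $m$ variables and at most $m$ clauses, with $m$ large. Let $N=\lceil m^3/\kappa^2\rceil$ and $D=2(m+N)$. Let $P$ be the least power of 2 with $\gamma P\ge N^3$. Build the following system.

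- Each Boolean variable $v$ has a chain $s_{v,0},\dots,s_{v,D}$, with equations $s_{v,l-1}+s_{v,l}=0$ colored $1,2,1,2,\dots$.
- Each $v$ also has the equations $s_{v,0}=0$ and $s_{v,0}=P$, colored 2 and 3.
- If the $j$th clause is $\{u,v,w\}$, add $s_{u,2j}+s_{v,2j}+s_{w,2j}=P$, colored 3.
- Attach a doubling gadget to $s_{v,2j}$ for every $v$ and every $m<j\le m+N$.

Sum out the gadgets. Parametrize each chain by $x_v=s_{v,0}$ and its residuals, so that $s_{v,2j}-x_v$ is a signed sum of $2j$ residuals. Note that $|x|+|x-P|=P+2\operatorname{dist}(x,[0,P])$. With $d(x)=\sum_v\operatorname{dist}(x_v,[0,P])$, we obtain $Y=Y_0Q$, where
$$Y_0=\big(\omega^{3k+L}\psi(0)/P\big)^{mN}\omega^{mD}e^{-\gamma mP},$$
$$Q=\sum_{x\in\mathbb Z^m}e^{-2\gamma d(x)}\,\mathbb E\Psi_x,\qquad\Psi_x=e^{-\gamma U_{\rm cl}}\prod_v\prod_{j=m+1}^{m+N}\frac{\psi(s_{v,2j})}{\psi(0)}\le1.$$
Here the chain residuals are independent copies of $\xi$, and $U_{\rm cl}$ is the sum of the absolute clause residuals.

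Suppose the formula is satisfiable, and let $x\in\{0,P\}^m$ encode a solution. Each clause residual is a signed sum of at most $6m$ chain residuals. Jensen's inequality, (6) and Lemma 6.5 give
$$\log Q\ge\mathbb E\log\Psi_x\ge-6m^2-\frac{mND}{\gamma P}\ge-7m^2.\tag{7}$$

Suppose instead that it is unsatisfiable. Let $X$ be the sum of all absolute chain residuals. By (6), $\Pr[X\ge P/30]\le2^{mD}e^{-\gamma P/60}$. When $X<P/30$, one of the following holds.

- Some $x_v$ is at distance at least $P/5$ from $[0,P]$. Then $e^{-\gamma d(x)}\le e^{-\gamma P/5}$.
- Some $x_v$ lies in $[P/5,4P/5]$. Then all $s_{v,2j}$ are at distance at least $P/6$ from $P\mathbb Z$, so $\Psi_x\le e^{-\kappa N/2}$.
- Every $x_v$ is within $P/5$ of $\{0,P\}$. The rounded assignment violates a clause, so $U_{\rm cl}\ge P-3P/5-P/30\ge P/3$.

Since $\sum_xe^{-\gamma d(x)}\le(2P)^m$, we conclude that
$$Q\le(2P)^m\big(e^{-\kappa N/2}+2^{mD+1}e^{-\gamma P/60}\big)\le e^{-m^3}.\tag{8}$$
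The last step uses $\kappa N\ge m^3/\kappa$, $\gamma P\ge N^3$ and $\log P=O(\log(m/\kappa))$.

It remains to pass to finite blocks. Each $s_{v,0}$ is itself a residual. Following the chains and gadgets outward from these variables shows that $\|z\|_\infty\le2U_0(z)$. Also $Y\ge e^{-\gamma U_0(0)}\ge e^{-mP}$. The points with $\|z\|_\infty>r_0$ contribute at most $\sum_{r>r_0}(2r+1)^{|V|}e^{-\gamma r/2}$ to $Y$. This is at most $Y/2$ for some $r_0=\mathrm{poly}(|V|,P)$.

Take $K$ to be a large constant times $|V|r_0^2$. Then $\prod_vb_v(z_v)\ge1/2$ whenever $\|z\|_\infty\le r_0$. By Lemma 6.1, the function (5) satisfies
$$\log Z_f(\beta)=\log\Gamma+\gamma U_0(-o)+\log Y_0+\log Q\pm O(1).$$
The first three terms can be computed within 1 in time $\mathrm{poly}(m/\kappa)$. By (7) and (8), an estimate of $\log Z_f(\beta)$ within $m$ decides satisfiability.

The ground set has at most $(m/\kappa)^{C_2}$ elements, for an absolute integer $C_2$. Given $m$, set $n=m^{2C_2}$ and $\beta=\beta(n)$. If $c$ is small enough and $m$ is large, then $1/\kappa\le m$ and $n^c\le m$. So the instance can be padded to exactly $n$ elements, which completes the reduction. ∎

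## A General Monotone Submodular Functions

**Proposition A.1.** *Let $0<\beta\le1$. For normalized monotone submodular $f$, a randomized algorithm estimates $Z_f(\beta)$ within a factor $1\pm\epsilon$ in time $e^{O(\beta^2n)}\mathrm{poly}(n/\epsilon)$. If $\beta^2n$ exceeds a large constant, then $e^{\Omega(\beta^2n)}$ value queries are necessary, even for a factor of 2.*

*Proof.* Under the uniform distribution, the bounded differences inequality [McD89] gives $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2n/8}$. With Jensen's inequality, this yields $\mathbb Ee^{2\beta f}\le e^{\beta^2n/2}(\mathbb Ee^{\beta f})^2$. Averaging $e^{\beta f}$ over uniform samples proves the upper bound.

For the lower bound, put $R=\lceil C/\beta\rceil$ and $K=R^2$, and define $\bar x_i$ and $u(x)$ as in Section 6.2. For admissible $W$, use $m=\lfloor n/K\rfloor$ blocks and
$$\Phi(x)=\sum_i\Big(\frac{x_i}2-\frac{|x_i-\bar x_i|}4\Big)+\frac R4W(u(x)).$$
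Its first differences lie in $[1/4,3/4]$, and all its second differences are non-positive. So the induced function is normalized, monotone and submodular.

In one coordinate, $\sum_xe^{-\beta|x-\bar x|/4}=O(R)$. There are $\Omega(R/C)^m$ integer points of $[R,2R]^m$ for which $u(x)$ is within $1/C$ of a fixed maximizer of $W$ in every coordinate. As in Proposition 6.4, Lemma 6.1 gives
$$\log Z_f(\beta)=\Gamma_0+\frac{\beta R}4\big(\max W-W(0)\big)\pm O(m\log C),$$
with $\Gamma_0$ independent of $W$. The proof of Theorem 3.5 now applies with $m=\Theta(\beta^2n)$. ∎
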